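\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{Proof}{\noindent{\bf Proof:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A Short Proof of the Convergence Rates of the Rescaled Pure Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Petrova's convergence rates for the Rescaled Pure Greedy Algorithm and
its weak version, in Hilbert and Banach spaces, by comparing each step with a step
of prescribed length. The resulting inequalities telescope, so the usual nonlinear
recurrence and the lemma that solves it are not needed.
\end{abstract}

\maketitle

\section{Introduction}
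\label{intro}

A greedy algorithm builds a sparse approximation $f_m$ to an element $f$ of a
Hilbert or Banach space by drawing one element $\varphi_m$ at a time from a
dictionary $\cD$. Such algorithms are usually tested on the class $\cA_1(\cD)$ of
multiples of elements of the closed convex hull of $\pm\cD$. In a Hilbert space,
the best decay of the error $e_m:=\|f-f_m\|$ that can be guaranteed on this class
for all dictionaries is $m^{-1/2}$. The Orthogonal and the Relaxed Greedy Algorithms
({\bf OGA} and {\bf RGA}) have this rate, see \cite{DT}, while the Pure Greedy
Algorithm ({\bf PGA}) does not, see \cite{LT}.

Petrova \cite{P} discovered that the {\bf PGA} becomes optimal if each approximant
is replaced by its best scalar multiple. For this Rescaled Pure Greedy Algorithm
({\bf RPGA}), she proved that
$$
e_m\le Mm^{-1/2},\qquad M:=|f|_{\cA_1(\cD)},
$$
and extended the estimate to weak selection rules and to Banach spaces with modulus
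of smoothness of power type, see Theorems 3.1, 4.1, 5.3 and 6.1 in \cite{P}.

Her proof has three stages, as do the proofs for the {\bf OGA} in \cite{DT,BCDD}
and for the biorthogonal algorithms of Dereventsov and Temlyakov in \cite{DeT}.
First, orthogonality of the residual to the approximant gives a lower bound for the
correlation of the residual with $\varphi_m$. Second, the gain of a step adapted to
the current residual is computed and combined with this bound. This leads to a
recurrence
\begin{equation}
\label{old}
a_m\le a_{m-1}(1-\beta_m a_{m-1}^{\ell}),\qquad \beta_m,\ell>0,
\end{equation}
for a power $a_m$ of the error. Third, the initial error is estimated and
\eqref{old} is solved by a lemma on numerical sequences, which \cite{P} quotes from
\cite{NP}. The shortest treatment of this stage that we know is an induction on the
reciprocals, see \cite[Lemma 2.1]{ST} for $\ell=1$.

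Our aim is to show that the second and third stages can be replaced by one
substitution. The step taken by the {\bf RPGA} is at least as good as a step of
length $M/m$ in the same direction, and expanding a square for the latter gives
\begin{equation}
\label{new}
m^2e_m^2\le (m-1)^2e_{m-1}^2+M^2.
\end{equation}
The theorem is the sum of these inequalities. The same device proves the other
three theorems of \cite{P}, for the same algorithms, under the same hypotheses,
and with no loss in the constants.

The first stage, and the standard inequalities \eqref{dual} and \eqref{smooth}, are
shared with the earlier work, and we include their proofs. Prescribed steps also
have a history. A recurrence of the form \eqref{new} is obtained in
\cite[Theorem 2.2]{BCDD}, by averaging over the dictionary, for an {\bf RGA} whose
definition contains the factor $1-1/m$. Comparison with a prescribed step and
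summation with weights are familiar from the Frank--Wolfe method, see \cite{J,N}.
The Frank--Wolfe analysis is applied to matching pursuit in \cite{LKTJ}, where the
bounds depend on the $\cA_1(\cD)$ norms of all the iterates. Finally, a one-step
estimate with a free step length appears in \cite[Lemma 6.2]{DeT}, but there the
length is then chosen in terms of $e_{m-1}$, which brings back \eqref{old}. What we
add is the observation that, for the rescaled algorithms, lengths that do not depend
on the errors give the full results directly, for every weakness sequence.

In \S\ref{notation}, we fix the notation. The {\bf RPGA} in a Hilbert space is
treated in \S\ref{H}, and its weak version in \S\ref{WH}. In \S\ref{B}, we handle
both versions in Banach spaces.

\section{Notation and Preliminaries}
\label{notation}

As in \cite{P}, the scalars are real. A dictionary $\cD$ in a Banach space $X$ is a
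set of unit vectors with dense span. For $K>0$, let $\cA_1(\cD,K)$ be the closure of
the set of finite sums $\sum c_\varphi\varphi$ with $\varphi\in\cD$ and
$\sum|c_\varphi|\le K$, and let $\cA_1(\cD)$ be the union of these sets. For a target
$f\in\cA_1(\cD)$ with approximants $f_m$, we write throughout
$$
M:=|f|_{\cA_1(\cD)}:=\inf\{K:\ f\in\cA_1(\cD,K)\},\qquad
r_m:=f-f_m,\qquad e_m:=\|r_m\|.
$$
The assumption on $f$ is used only through the inequality
\begin{equation}
\label{dual}
F(f)\le M\sup_{\varphi\in\cD}|F(\varphi)|,\qquad F\in X^*,
\end{equation}
compare \cite[Lemma 6.10]{T}. To verify it, note that $F$ is at most
$K\sup_{\varphi\in\cD}|F(\varphi)|$ on the finite sums above, hence on their closure,
and take the infimum over the admissible $K$.

\section{The Hilbert space case}
\label{H}

Let $\cD$ be a dictionary in a Hilbert space $H$. We recall the algorithm from
\cite{P}.
\medskip

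\noindent{\bf RPGA}($\cD$):
\begin{itemize}
\item {\bf Step $0$}: Set $f_0:=0$.
\item {\bf Step $m$}: Take $\varphi_m\in\cD$ with
$|\langle r_{m-1},\varphi_m\rangle|=\sup_{\varphi\in\cD}|\langle r_{m-1},\varphi\rangle|$.
Put
$$
\hat f_m:=f_{m-1}+\langle r_{m-1},\varphi_m\rangle\varphi_m,
$$
and let $f_m$ be the orthogonal projection of $f$ onto $\operatorname{span}\{\hat f_m\}$.
\end{itemize}
\medskip

\noindent
If $f_{m-1}=f$, these formulas give $f_m=f$, so no stopping rule is needed. Changing
the sign of $\varphi_m$ does not affect $\hat f_m$, and we may assume that
$\langle r_{m-1},\varphi_m\rangle\ge0$. Since $\hat f_m$ is the point of the line
$f_{m-1}+\R\varphi_m$ nearest to $f$, and $f_m$ is at least as near, we have
\begin{equation}
\label{compare}
e_m\le\|r_{m-1}-u\varphi_m\|,\qquad u\in\R.
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{P}}]
\label{thmH}
For every $f\in\cA_1(\cD)\subset H$, the errors of the {\bf RPGA}$(\cD)$ obey
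$$
e_m\le|f|_{\cA_1(\cD)}\,m^{-1/2},\qquad m\ge1.
$$
\end{theorem}

\begin{Proof}
Since $r_{m-1}\perp f_{m-1}$, inequality \eqref{dual} gives
$e_{m-1}^2=\langle r_{m-1},f\rangle\le M\langle r_{m-1},\varphi_m\rangle$.
Hence, by \eqref{compare} with $u=M/m$,
$$
m^2e_m^2\le\|mr_{m-1}-M\varphi_m\|^2\le(m^2-2m)e_{m-1}^2+M^2
\le(m-1)^2e_{m-1}^2+M^2.
$$
Summing over the first $m$ steps, we get $m^2e_m^2\le mM^2$.
\end{Proof}

\begin{remark}
This argument applies even where \eqref{old} is false. It uses \eqref{compare} only
for $u=M/m$, so it proves the same bound for the algorithm with
$\hat f_m:=f_{m-1}+(M/m)\varphi_m$, the sign of $\varphi_m$ being chosen as above.
The errors of that algorithm can increase. For the standard basis of $\R^2$ and
$f=(5,1)$, we have $M=6$, $f_1=(5,0)$, $\hat f_2=(5,3)$, and
$e_2=10/\sqrt{34}>1=e_1$.
\end{remark}

\section{The weak algorithm for Hilbert spaces}
\label{WH}

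Let $t_k\in(0,1]$, $k\ge1$. The Weak Rescaled Pure Greedy Algorithm
{\bf WRPGA}($\{t_k\},\cD$) differs from the {\bf RPGA}($\cD$) only in accepting at
Step $m$ any $\varphi_m\in\cD$ with
$$
|\langle r_{m-1},\varphi_m\rangle|\ge
t_m\sup_{\varphi\in\cD}|\langle r_{m-1},\varphi\rangle|.
$$
We keep the sign convention, and \eqref{compare} remains valid. In the proof,
Step $k$ now counts with weight $t_k^2$.

\begin{theorem}[{\cite[Theorem 4.1]{P}}]
\label{thmWH}
For every $f\in\cA_1(\cD)\subset H$, the errors of the {\bf WRPGA}$(\{t_k\},\cD)$ obey
$$
e_m\le|f|_{\cA_1(\cD)}\Bigl(\sum_{k=1}^mt_k^2\Bigr)^{-1/2},\qquad m\ge1.
$$
\end{theorem}

\begin{Proof}
Let $T_m:=\sum_{k=1}^mt_k^2$, $T_0:=0$. Now \eqref{dual} gives
$t_me_{m-1}^2=t_m\langle r_{m-1},f\rangle\le M\langle r_{m-1},\varphi_m\rangle$.
Hence, by \eqref{compare} with $u=Mt_m/T_m$,
$$
T_m^2e_m^2\le\|T_mr_{m-1}-Mt_m\varphi_m\|^2
\le(T_m^2-2T_mt_m^2)e_{m-1}^2+M^2t_m^2
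\le T_{m-1}^2e_{m-1}^2+M^2t_m^2.
$$
Summing over the first $m$ steps, we get $T_m^2e_m^2\le M^2T_m$.
\end{Proof}

\section{The Banach space case}
\label{B}

Let $X$ be a Banach space whose modulus of smoothness satisfies
$$
\rho(u):=\sup_{\|g\|=\|h\|=1}\Bigl\{\frac{\|g+uh\|+\|g-uh\|}2-1\Bigr\}
\le\gamma u^q,\qquad u>0,
$$
where $1<q\le2$, and put $p:=q/(q-1)$. For $g\ne0$, let $F_g\in X^*$ be a norming
functional, that is, $\|F_g\|=1$ and $F_g(g)=\|g\|$. By homogeneity, the assumption
on $\rho$ says that $\|g+h\|+\|g-h\|\le2\|g\|+2\gamma\|g\|^{1-q}\|h\|^q$. Since
$\|g+h\|\ge\|g\|+F_g(h)$, we obtain the well-known estimate (compare
\cite[Lemma 6.1]{T})
\begin{equation}
\label{smooth}
\|g-h\|\le\|g\|-F_g(h)+2\gamma\|g\|^{1-q}\|h\|^q,\qquad h\in X.
\end{equation}

We state the algorithm of \cite{P} directly in its weak form, with $t_k\in(0,1]$.
The {\bf RPGA}($\cD$) for $X$ is the case in which all $t_k=1$.
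\medskip

\noindent{\bf WRPGA}($\{t_k\},\cD$):
\begin{itemize}
\item {\bf Step $0$}: Set $f_0:=0$.
\item {\bf Step $m$}: If $f_{m-1}=f$, set $f_m:=f$. Otherwise, let $F:=F_{r_{m-1}}$
and take $\varphi_m\in\cD$ with
$|F(\varphi_m)|\ge t_m\sup_{\varphi\in\cD}|F(\varphi)|$. Put
$$
\lambda_m:=\operatorname{sign}(F(\varphi_m))\,e_{m-1}
\Bigl(\frac{|F(\varphi_m)|}{2\gamma q}\Bigr)^{\frac1{q-1}},\qquad
\hat f_m:=f_{m-1}+\lambda_m\varphi_m,
$$
and let $f_m$ be a best approximation to $f$ from $\operatorname{span}\{\hat f_m\}$.
\end{itemize}
\medskip

\noindent
Here $\lambda_m$ need not minimize the error in the direction $\varphi_m$. It does
minimize the upper bound given by \eqref{smooth}, and this is enough for our
comparison.

\begin{theorem}[{\cite[Theorems 5.3 and 6.1]{P}}]
\label{thmB}
Let $\rho(u)\le\gamma u^q$, $1<q\le2$, and $c:=q(2\gamma)^{1/q}$. For every
$f\in\cA_1(\cD)\subset X$, the errors of the {\bf WRPGA}$(\{t_k\},\cD)$ obey
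$$
e_m\le c\,|f|_{\cA_1(\cD)}\Bigl(\sum_{k=1}^mt_k^{p}\Bigr)^{1/q-1},\qquad m\ge1.
$$
In particular, $e_m\le c\,|f|_{\cA_1(\cD)}\,m^{1/q-1}$ for the {\bf RPGA}$(\cD)$.
\end{theorem}

\begin{Proof}
Let $T_m:=\sum_{k=1}^mt_k^p$, $T_0:=0$. It suffices to show that
\begin{equation}
\label{tele}
T_m^qe_m^q\le T_{m-1}^qe_{m-1}^q+(cM)^qt_m^p,\qquad m\ge1,
\end{equation}
since summation then gives $T_m^qe_m^q\le(cM)^qT_m$. If $e_{m-1}=0$, then $e_m=0$ and
\eqref{tele} holds. So let $e:=e_{m-1}>0$, $F:=F_{r_{m-1}}$ and $b:=|F(\varphi_m)|$.

No multiple of $f_{m-1}$ is nearer to $f$ than $f_{m-1}$ itself. Thus, by
\eqref{smooth},
$$
e\le\|r_{m-1}-sf_{m-1}\|\le e-sF(f_{m-1})+O(|s|^q),\qquad s\to0,
$$
which forces $F(f_{m-1})=0$ because $q>1$. Therefore $t_me=t_mF(f)\le Mb$, by
\eqref{dual}.

The convex function $\psi(u):=e-bu+2\gamma e^{1-q}u^q$, $u\ge0$, has zero derivative
at $u=|\lambda_m|$. Hence, again by \eqref{smooth},
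$$
e_m\le\|r_{m-1}-\lambda_m\varphi_m\|\le\psi(|\lambda_m|)\le\psi(u),\qquad u\ge0.
$$
In particular $e_m\le\psi(0)=e$, and so $e_m^q\le e^{q-1}\psi(u)$. We substitute
$u=qMt_m^{p-1}/T_m$. Using $Mb\ge t_me$ and $(p-1)q=p$, we find
$$
T_m^qe_m^q\le\bigl(T_m^q-qT_m^{q-1}t_m^p\bigr)e^q+(cM)^qt_m^p.
$$
By convexity of $x\mapsto x^q$, the coefficient of $e^q$ is at most
$(T_m-t_m^p)^q=T_{m-1}^q$. This proves \eqref{tele}.
\end{Proof}

\begin{remark}
The proofs in \cite{P} end with bounds that are more explicit than the theorems
stated there, and these follow too. The derivation of \eqref{tele} works for
$T_m=T_0+\sum_{k=1}^mt_k^p$ with any $T_0\ge0$. For $T_0=c^p$, we have
$T_0^qe_0^q\le(cM)^qT_0$, because $e_0=\|f\|\le M$. Summation again gives
$T_m^qe_m^q\le(cM)^qT_m$, which now reads
$$
e_m\le M\Bigl(1+\frac1q(2\gamma q)^{\frac1{1-q}}\sum_{k=1}^mt_k^p\Bigr)^{1/q-1}.
$$
Since $1/q\ge(q-1)/q$, this implies the last displayed estimates in the proofs of
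Theorems 5.3 and 6.1 of \cite{P}. In the same way, starting from $T_0=1$ in
\S\ref{WH} gives $e_m\le M(1+\sum_{k=1}^mt_k^2)^{-1/2}$.
\end{remark}

\end{document}
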